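# LIMITS OF CONSTRUCTIVE CHARACTERIZATIONS OF STRICTLY DOMINATING REFERENCE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reference point is strictly dominating if its coordinates, imposed as lower bounds on the criteria, create no new nondominated points. Skulimowski (1987) described such points for two criteria and asked for a constructive description in higher dimensions. We determine two limits of such descriptions for the natural order of $\mathbb R^n$.

First, the strictly dominating points of a closed attainable set form a Borel set if $n\le3$. The same holds for $n\le4$ if the attainable set is convex, and for $n\le5$ if it is a closed convex upper image. All three bounds are sharp: with one more criterion, every coanalytic subset of an interval occurs as the set of strictly dominating points on a segment.

Second, for linear problems with three criteria and a feasible polytope given by inequalities, recognizing a strictly dominating point is coNP-complete, and deciding whether a segment contains one is $\Sigma_2^p$-complete. For two criteria both questions are solvable in polynomial time.

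## 1. Introduction.

Suppose that a reference point $y$ dominates the whole attainable set $X$. Then the points of $X$ nearest to $y$ in a strictly monotone norm are nondominated, cf. Yu (1973), Rolewicz (1975) and Jahn (1984). Skulimowski (1987) extended this principle to the larger class $SD(X)$ of strictly dominating points, with the distance minimized subject to $x\ge y$. For two criteria and suitable norms he removed this constraint for the points of $SD(X+\Theta)$, where $\Theta$ is the ordering cone and $X+\Theta$ is the upper image.

To use these results one has to recognize strictly dominating points. In the plane, Skulimowski identified them with the partly dominating points when $X$ is convex, and proposed a formula and a test when $X$ is closed and connected. He expected the verification to be much harder for three or more criteria, and he left the constructive description of $SD(X)$ open in that case (see his Secs. 4.1 and 5). We know of no lower bound for this problem, although we have not been able to consult the sequel, Skulimowski (1989).

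We give lower bounds of two kinds. The first concerns a very weak requirement on a description, namely that it produce the set from closed sets by countable unions, intersections and complements. We find exactly how many criteria this allows (Thms. 3.1 and 4.1).

| Class of sets $X\subset\mathbb R^n$ | $SD(X)$ is always Borel | $SD(X)$ can be complete coanalytic |
|---|---|---|
| closed | $n\le3$ | $n\ge4$ |
| closed and convex | $n\le4$ | $n\ge5$ |
| closed and convex, with $X=X+\Theta$ | $n\le5$ | $n\ge6$ |

The examples are compact sets or their upper images. They also exclude every characterization by the existence of multipliers satisfying a Borel condition.

The second bound concerns the case $n=3$, in which a Borel description exists. We prove that for linear problems the verification is coNP-complete, and that the search along a segment of reference points is $\Sigma_2^p$-complete (Thm. 5.1).

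The closest descriptive results known to us concern exposed and extreme points of convex sets, cf. Choquet, Corson and Klee (1966), Holický and Laczkovich (2004), and Holický and Keleti (2005). The sets studied there remain Borel in every finite dimension. On the computational side, Kellner (2015) proved hardness of containment for projected polyhedra of unrestricted dimension. Matsui (1996) and Sugishita and Carvalho (2025) obtained NP-hardness of multiplicative and bilevel linear programs by encoding binary vectors in a single real quantity. We use this idea in Sec. 5.

## 2. Basic definitions and properties.

We consider the problem
$$(F:U\to\mathbb R^n)\to\min(\Theta),\qquad \Theta=\mathbb R^n_+,\quad n\ge2,$$
with a non-empty closed attainable set $X=F(U)$. A linear change of coordinates transfers the results to any cone spanned by a basis.

Inequalities between vectors and the maximum $x\vee y$ are taken coordinatewise. We write $[y,x]=\{z:y\le z\le x\}$ and
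$$X_y:=X\cap(y+\Theta).$$
A point $z$ *dominates* $x$ if $z\le x$ and $z\ne x$. The set of minimal, i.e. nondominated, points of a set $Y$ is denoted by $P(Y)$.

**Definition 2.1** (Skulimowski (1987)). A point $y$ is *strictly dominating* for $X$ if $X_y\neq\emptyset$ and
$$P(X_y)=P(X)\cap(y+\Theta).\tag{1}$$
The set of these points is denoted by $SD(X)$.

The requirement $X_y\ne\emptyset$ is implicit in that paper, where strictly dominating points are partly dominating. It holds at all reference points used in our examples.

The right-hand side of (1) is always contained in the left-hand side. This suggests the following notion.

**Definition 2.2.** A *witness* for $y$ is an element of $P(X_y)\setminus P(X)$, i.e. a dominated point $x\in X$ with $X\cap[y,x]=\{x\}$. Its *type* is the set $\{i:x_i=y_i\}$. We denote by $N$ the set of points having a witness, and by $N_I$ the set of points having a witness of type $I$.

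Thus
$$SD(X)=(X-\Theta)\setminus N,\tag{2}$$
and $X-\Theta$ is $\sigma$-compact. By minimizing the sum of coordinates over the compact set $X\cap[y,x]$ we obtain
$$y\notin N,\ x\in X_y\quad\Longrightarrow\quad P(X)\cap[y,x]\ne\emptyset.\tag{3}$$

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel set in the product with another Polish space. It is *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. We use three classical facts, cf. Kechris (1995), Secs. 14, 26, 27 and Thm. 18.18.

(F1) Every analytic subset of $[0,1]$ is the projection of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$.

(F2) The interval $[0,1]$ contains complete coanalytic sets. Such sets are not analytic, and hence not Borel.

(F3) (Arsenin–Kunugui) If $W\subset\mathbb R^n\times\mathbb R^n$ is Borel and all sections $\{x:(y,x)\in W\}$ are $\sigma$-compact, then the projection of $W$ on the first factor is Borel.

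**Proposition 2.1.** The set $X\setminus P(X)$ is $\sigma$-compact, the set $W=\{(y,x):x\text{ is a witness for }y\}$ is Borel, and $SD(X)$ is coanalytic.

Proof: The sets $X\setminus P(X)$ and
$$W':=\{(y,x):\exists z\in X,\ y\le z\le x,\ z\ne x\}$$
are projections of $\sigma$-compact sets, hence $\sigma$-compact. The set $W$ is defined by the conditions $y\le x$, $x\in X\setminus P(X)$ and $(y,x)\notin W'$, so it is Borel. Its projection $N$ is analytic, and (2) completes the proof. q.e.d.

The next lemma allows us to treat $X$ and $X+\Theta$ together.

**Lemma 2.1.** Suppose that $y$ has the property
$$\forall x\in X\ \ \exists\hat x\in X:\qquad y\le\hat x\le x\vee y.\tag{4}$$
If $Z$ is closed and $X\subset Z\subset X+\Theta$, then $y\in SD(Z)$ iff $y\in SD(X)$.

Proof: By (4), $X_y\ne\emptyset$. Every point of $Z$ lies above a point of $X$, so $P(Z)=P(X)$. Every point of $Z_y$ lies above $x\vee y$ for some $x\in X$, hence above $\hat x\in X_y$. Therefore $P(Z_y)=P(X_y)$. q.e.d.

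Note that in (4) necessarily $\hat x=x$ whenever $x\in P(X_y)$.

## 3. Strictly dominating points in problems with few criteria.

We treat separately the witnesses with few active bounds $x_i=y_i$ and those with few inactive bounds. Let $N^{(j)}$ be the set of points $y$ having a neighbourhood $V$ such that
$$\{y'\in V:y'_j\le y_j\}\subset N.$$

**Lemma 3.1.** Each $N^{(j)}$ is a Borel subset of $N$.

Proof: Let $j=1$. For an open box $R\subset\mathbb R^{n-1}$ with rational vertices, let $T_R$ be the union of all intervals $(a,b]$ such that $(a,b]\times R\subset N$. The connected components of $T_R$ are non-degenerate intervals, so there are countably many of them. Hence $T_R$ is Borel, and so is $N^{(1)}=\bigcup_R T_R\times R$. q.e.d.

**Lemma 3.2.** If $x$ is a witness for $y$, then $V\cap(x-\Theta)\subset N$ for some neighbourhood $V$ of $y$. In particular, $N_I\subset N^{(j)}$ whenever $I\subset\{j\}$.

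Proof: Suppose that $y^k\to y$, $y^k\le x$ and $y^k\notin N$. By (3) there are points $p^k\in P(X)\cap[y^k,x]$. They form a bounded sequence whose cluster points lie in $X\cap[y,x]=\{x\}$, so $p^k\to x$. Moreover $p^k\ne x$, since $x$ is dominated.

Passing to a subsequence, we may assume that the non-empty set $S=\{l:p^k_l<x_l\}$ does not depend on $k$. For large $k$ we then have $p^1_l<p^k_l$ for $l\in S$, and $p^1_l=p^k_l$ for $l\notin S$. This contradicts $p^k\in P(X)$.

If the type of $x$ is contained in $\{j\}$, then every $y'$ near $y$ with $y'_j\le y_j$ satisfies $y'\le x$. This gives the second assertion. q.e.d.

For convex upper images one more active bound can be admitted.

**Lemma 3.3.** If $X$ is convex, $X=X+\Theta$ and $|I|=2$, then $N_I\subset\bigcup_{j\in I}N^{(j)}$.

Proof: Let $x$ be a witness of type $I$ for $y$. Since $x$ is dominated and $X=X+\Theta$, there are a unit coordinate vector $e_i$ and a number $\delta>0$ such that the segment joining $x$ and $x^-:=x-\delta e_i$ lies in $X$. Minimality of $x$ in $X_y$ forces $i\in I$. Write $I=\{i,j\}$.

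Suppose that $y\notin N^{(j)}$, and take $y^k\to y$ with $y^k_j\le y_j$ and $y^k\notin N$. Let $x^k$ be the point $x$ with its $i$-th coordinate replaced by $y^k_i$. Then $x^k\to x$. For large $k$ we have $x^k\ge x^-$, so that $x^k\in X$, and also $x^k\ge y^k$. By (3) there are $p^k\in P(X)\cap[y^k,x^k]$, and as before $p^k\to x$.

We have $p^k_l\le x_l$ for all $l\ne i$. The set $S=\{l\ne i:p^k_l<x_l\}$ is non-empty for large $k$, because otherwise $x^-$ would dominate $p^k$. We may assume that $S$ does not depend on $k$.

Fix $k$ with $p^k_i<x_i+\delta$ and put $z=(x^-+p^k)/2\in X$. Then $z_l<x_l$ for $l\in S\cup\{i\}$. In the other coordinates $z$ agrees with $x$ and with all terms of the sequence. Thus $z$ dominates $p^m$ for large $m$, a contradiction. q.e.d.

**Lemma 3.4.** The set $N_I$ is Borel if $|I|\ge n-1$. If $X$ is convex, it is also Borel for $|I|=n-2$.

Proof: The pairs $(y,x)\in W$ of type $I$ form a Borel set. By (F3) it suffices to show that the witnesses of type $I$ for a fixed $y$ form a $\sigma$-compact set. Let $J$ be the complement of $I$ and put
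$$Y=\{z\in\mathbb R^J:z\ge y_J,\ (y_I,z)\in X\}.$$
These witnesses are the points $(y_I,z)\in X\setminus P(X)$ such that $z\in P(Y)$ and $z_l>y_l$ for all $l\in J$. If $|J|\le1$, there is at most one of them. In the remaining case $Y$ is a closed convex plane set, and by Prop. 2.1 it is enough to recall why $P(Y)$ is closed.

Let $z^k\in P(Y)$ converge to a point $z$ dominated by $z'\in Y$, say with $z'_1<z_1$. For large $k$ we have $z^k_1>z'_1$, hence $z^k_2<z'_2\le z_2$. Fix such a $k$. A point of the open segment joining $z'$ and $z^k$, taken close to $z'$, is smaller than $z$ in both coordinates. It dominates $z^m$ for large $m$, which is impossible. q.e.d.

**Theorem 3.1.** Let $X\subset\mathbb R^n$ be closed. Then $SD(X)$ is Borel in each of the following cases:

a) $n\le3$;

b) $X$ is convex and $n\le4$;

c) $X$ is convex, $X=X+\Theta$ and $n\le5$.

Proof: Every type $I$ satisfies $|I|\le1$ or $|I|\ge n-1$ in case a), $|I|\le1$ or $|I|\ge n-2$ in case b), and $|I|\le2$ or $|I|\ge n-2$ in case c). By Lemmas 3.2–3.4, each $N_I$ is therefore Borel or contained in $\bigcup_jN^{(j)}$. By Lemma 3.1 the latter union is a Borel subset of $N$. Hence $N$ is Borel, and we apply (2). q.e.d.

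## 4. Construction of non-Borel sets of strictly dominating points.

Now we show that none of the three bounds can be raised.

**Theorem 4.1.** Let $B\subset[0,1]$ be any coanalytic set. In each of the following cases there are a compact set $X\subset\mathbb R^n$ and an injective affine map $y:[0,1]\to\mathbb R^n$ with the stated properties.

a) For $n\ge4$: $X$ is star-shaped and $y^{-1}(SD(X))=y^{-1}(SD(X+\Theta))=B$.

b) For $n\ge5$: $X$ is convex and $y^{-1}(SD(X))=B$.

c) For $n\ge6$: $X$ is convex and $y^{-1}(SD(X))=y^{-1}(SD(X+\Theta))=B$.

Appending zero coordinates to $X$ and to $y(s)$ preserves the witnesses and property (4). It is therefore enough to consider $n=4,5,6$, respectively.

All three constructions use the same representation of $A:=[0,1]\setminus B$. Let $C$ be the Cantor set, whose points are written in base 3 with digits 0 and 2. Let $G\subset C$ consist of the points with infinitely many digits 2. Recording the lengths of the successive blocks of zeros gives a homeomorphism of $G$ onto $\mathbb N^{\mathbb N}$. By (F1), $A$ is the projection of a closed subset of $[0,1]\times G$. The closure $K$ of this subset in $[0,1]\times C$ is compact, and
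$$s\in A\iff\exists u\in G:\ (s,u)\in K.\tag{5}$$

Put $\varepsilon(u)=0$ for $u\in G$. For $u\in C\setminus G$ put $\varepsilon(u)=3^{-k-1}$, where $k$ is the position of the last digit 2, with $k=0$ for $u=0$. Only finitely many points have $\varepsilon(u)$ above any given positive number. Hence
$$L:=\{(u,\eta):u\in C,\ 0\le\eta\le\varepsilon(u)\}$$
is compact. A non-zero point of $C\setminus G$ is the right end of a gap of length $3^{-k}$, so
$$C\cap[u-\varepsilon(u),u]=\{u\}\qquad\text{for all }u\in C.\tag{6}$$

In each construction a pair $(s,u)\in K$ supplies a dominated point above $y(s)$. The function $\varepsilon$ prevents this point from being minimal in $X_{y(s)}$ unless $u\in G$.

### 4.1. A problem with four criteria.

Proof of Thm. 4.1 a): Let
$$\Lambda=\{(u-\eta,-u):(u,\eta)\in L\}\subset\mathbb R^2.$$
If $(u'-\eta',-u')\le(u-\eta,-u)$, then $u'-\eta'\le u\le u'$, and $u=u'$ by (6). Consequently, for $u\in C$,
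$$(u,-u)\in P(\Lambda)\iff u\in G.\tag{7}$$

Put $\mathbf 1=(1,1)$, $a(s)=(s,1-s)$, $\sigma(t)=t_1+2t_2$ and $T=\{t\in[0,1]^2:t_1+t_2\ge1\}$. Define $X=M\cup D$, where
$$M=\{(t,\ \ell-\sigma(t)\mathbf 1):t\in T,\ \ell\in\Lambda\},$$
$$D=\{((-1,1-r),\ (u,-u)-(2-r)\mathbf 1):(r,u)\in K\},$$
and let $y(s)=(s,1-s,-5,-5)$. The set $X$ is compact, and its last two coordinates exceed $-5$. Denote by $M^*$ the part of $M$ in which $\ell\in P(\Lambda)$.

Each point of $X$ is given in the form $(t,\ell-c\mathbf 1)$ with $\ell\in\Lambda$, where $c=\sigma(t)$ in $M$ and $c=2-r$ in $D$. In both cases
$$t'\in T,\ t'\ge t\quad\Longrightarrow\quad\sigma(t')\ge c.\tag{8}$$
For a point of $M$ this is clear, and equality means $t'=t$. For a point of $D$ we have $\sigma(t')=(t'_1+t'_2)+t'_2\ge1+(1-r)$, and equality means $t'=a(r)$.

Given $x=(t,\ell-c\mathbf 1)\in X$, take $t'=t\vee a(s)\in T$ and a point $\ell'\in P(\Lambda)$ below $\ell$. By (8), the point $\hat x=(t',\ell'-\sigma(t')\mathbf 1)\in M^*$ satisfies (4) for $y(s)$. In particular, $P(X_{y(s)})\subset M^*$.

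Next, let $x'=(t',\ell'-\sigma(t')\mathbf 1)$ be any point of $M^*$, and suppose that $x=(t,\ell-c\mathbf 1)\in X$ dominates it. By (8),
$$\ell\le\ell'-(\sigma(t')-c)\mathbf 1\le\ell'.$$
Hence $\ell=\ell'$ and $\sigma(t')=c$. If $x\in M$, this gives $x=x'$, which is excluded. Thus $x$ is a point of $D$, with parameters $(r,u)\in K$, and $t'=a(r)$. By (7) we have $u\in G$, so $r\in A$.

If $x'$ is a witness for $y(s)$, then also $a(r)\ge a(s)$, whence $s=r\in A$.

Conversely, let $(s,u)\in K$ with $u\in G$. The point $(a(s),(u,-u)-(2-s)\mathbf 1)$ belongs to $M^*$, lies above $y(s)$, and is dominated by the corresponding point of $D$. All attainable points dominating it lie in $D$, which is disjoint from $X_{y(s)}$. It is therefore a witness.

This proves $y^{-1}(SD(X))=B$. Finally, choose $m$ with $X\subset m-\Theta$ and replace $X$ by $(X+\Theta)\cap(m-\Theta)$. This set is compact, is star-shaped with respect to $m$, and has the same upper image. Lemma 2.1 gives both equalities in a). q.e.d.

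### 4.2. Convex problems with five and six criteria.

The minimal points of a compact convex set in $\mathbb R^3$ need not form a closed set, cf. Arrow, Barankin and Blackwell (1953). We use a set of this kind in place of $\Lambda$, namely
$$H=\operatorname{conv}\{\chi(u,\eta):(u,\eta)\in L\},\qquad\chi(u,\eta)=(-\eta,\ u,\ (1-u)^2).$$

Let $d\in\{1,2\}$ and $Q=[0,1]^d$, and put $a_1(s)=s$, $a_2(s)=(s,1-s)$. The function $\varphi(t)=\sum_i(1-t_i)^2$ is strictly convex and strictly decreasing on $Q$. For convex combinations with positive weights of points of $Q$, and for $t\in Q$, it follows that
$$\sum_k\lambda_kt^k\le t\ \Longrightarrow\ \sum_k\lambda_k\varphi(t^k)\ge\varphi(t),\quad\text{with equality only if all }t^k=t.\tag{9}$$

With $e=(1,0,0)$, write
$$\xi(\rho,t,h)=(\rho,\ t,\ \varphi(t)e+h)\in\mathbb R\times\mathbb R^d\times\mathbb R^3.$$
Let $Y_d$ be the convex hull of the following two families of generators:
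$$\xi(1,t,\chi(u,\eta)),\qquad t\in Q,\ (u,\eta)\in L;$$
$$\xi(0,a_d(s),\chi(u,0)),\qquad(s,u)\in K.$$
The set $Y_d$ is compact and contains $\xi(1,t,h)$ for all $t\in Q$ and $h\in H$. Its points satisfy $\rho\le1$ and $t\in Q$, and their last three coordinates exceed $-1$.

**Lemma 4.1.**

(i) For each $x=(\rho,t,w)\in Y_d$ there is $h\in P(H)$ with $x\ge\xi(\rho,t,h)$.

(ii) If $t\in Q$, $h\in P(H)$, and $x\in Y_d$ dominates $\xi(1,t,h)$, then $x_1<1$ and $t\in a_d(A)$.

(iii) For each $s\in A$ there is $h\in P(H)$ with $\xi(0,a_d(s),h)\in Y_d$.

Proof: Write a point $x\in Y_d$ as a convex combination of generators,
$$x=\sum_k\lambda_k\,\xi(\rho_k,t^k,\chi(u_k,\eta_k)),\qquad\lambda_k>0,$$
and put $h'=\sum_k\lambda_k\chi(u_k,\eta_k)\in H$. By the convexity of $\varphi$, any $h\in P(H)$ below $h'$ satisfies (i).

Under the assumptions of (ii) we have $\sum_k\lambda_kt^k\le t$, and by (9)
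$$h'\le h-\Big(\sum_k\lambda_k\varphi(t^k)-\varphi(t)\Big)e\le h.$$
Since $h$ is minimal, $h'=h$ and equality holds in (9). So all $t^k$ equal $t$, and $x=\xi(x_1,t,h)$ with $x_1<1$.

Hence some generator, say the $k$-th, belongs to the second family. For it $\eta_k=0$ and $t=a_d(s)$, where $(s,u_k)\in K$. If $\varepsilon(u_k)>0$, then replacing $\eta_k$ by $\varepsilon(u_k)$ in $h'$ gives a point of $H$ dominating $h$. Therefore $u_k\in G$, and $s\in A$ by (5).

To prove (iii), take $u\in G$ with $(s,u)\in K$ and put $h=\chi(u,0)$. Suppose that a convex combination of points $\chi(u_k,\eta_k)$, with positive weights, lies below $h$. Applying (9) with $d=1$ to the last two coordinates gives $u_k=u$ for all $k$. Then all $\eta_k$ vanish, so the combination equals $h$. Thus $h\in P(H)$. q.e.d.

Proof of Thm. 4.1 b): Let $\Phi(\rho,t,w)=(\rho-t,t,w)$, and put
$$X=\Phi(Y_1)\subset\mathbb R^5,\qquad y(s)=(1-s,s,-1,-1,-1).$$
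The map $\Phi$ is a linear bijection, and $\Phi(x')\le\Phi(x)$ implies $x'\le x$. For $(\rho,t,w)\in Y_1$, the inequality $\Phi(\rho,t,w)\ge y(s)$ holds iff $\rho=1$ and $t=s$. In particular $X_{y(s)}\ne\emptyset$. By (i) and (ii),
$$P(X_{y(s)})=\{\Phi(\xi(1,s,h)):h\in P(H)\}.$$

If one of these points is dominated in $X$, then $\xi(1,s,h)$ is dominated in $Y_1$, and $s\in A$ by (ii). Conversely, if $s\in A$, then (iii) gives a point $\Phi(\xi(0,s,h))\in X$ which dominates $\Phi(\xi(1,s,h))$. Thus $y(s)$ has a witness iff $s\in A$. q.e.d.

Proof of Thm. 4.1 c): Put
$$X=Y_2\subset\mathbb R^6,\qquad y(s)=(1,s,1-s,-1,-1,-1).$$
For $x=(\rho,t,w)\in X$, take $h$ from (i) and let $\hat x=\xi(1,t\vee a_2(s),h)$. Since $\varphi$ is decreasing, (4) holds.

Consequently, each witness for $y(s)$ has the form $\xi(1,t,h)$ with $t\ge a_2(s)$ and $h\in P(H)$. By (ii), $t=a_2(r)$ for some $r\in A$, and $a_2(r)\ge a_2(s)$ gives $s=r\in A$.

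Conversely, let $s\in A$ and take $h$ from (iii). The point $\xi(1,a_2(s),h)\in X_{y(s)}$ is dominated in $X$. By (ii), no point dominating it belongs to $X_{y(s)}$, so it is a witness. Hence $y^{-1}(SD(X))=B$, and Lemma 2.1 gives the same for $X+\Theta$. q.e.d.

**Corollary 4.1.** If $B$ is complete coanalytic, then so is each set of strictly dominating points named in Thm. 4.1. Such a set cannot be written as
$$\{y:\exists\mu\in\mathcal M,\ (y,\mu)\in\mathcal R\}$$
with $\mathcal M$ a Polish space and $\mathcal R$ a Borel relation. Its indicator is not a pointwise limit of a sequence of Borel functions.

Proof: The set is coanalytic by Prop. 2.1, and it is complete because $B$ is its continuous preimage. Either representation would make it analytic, contrary to (F2). q.e.d.

**Remark 4.1.** The parameter $\mu$ may be a sequence of multipliers, a continuous scalarizing function, or a probability measure on $X$. The relation $\mathcal R$ may depend on $X$ in an arbitrary way.

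## 5. Verifying strict dominance in linear problems.

In this section $U$ is a non-empty polytope given by rational linear inequalities, and $F$ is a rational linear map. The number of decision variables is part of the input, and numbers are written in binary. We consider two questions.

(Q1) Does a given rational point belong to $SD(X)$?

(Q2) Does a given segment with rational ends meet $SD(X)$?

We use the polynomial solvability of linear programs and the polynomial bound on the size of vertices, cf. Schrijver (1986). We also use the $\Sigma_2^p$-completeness of the following problem, cf. Stockmeyer (1976) and Wrathall (1976): given a formula $\psi(\alpha,\beta)$ in conjunctive normal form, decide whether $\psi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$.

### 5.1. Two approximations of a parabola.

Let $f_r$ be the piecewise linear interpolant of $v^2$ on $[0,1]$, with nodes at the multiples of $2^{-r}$. The first lemma is known. It comes from the sawtooth formula of Yarotsky (2017) and its linear relaxation in Beach, Hildebrand and Huchette (2022).

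**Lemma 5.1.** For fixed $z_0=v\in[0,1]$, the minimum of $z_0-\sum_{j=1}^r4^{-j}z_j$ subject to
$$0\le z_j\le\min\{2z_{j-1},\,2-2z_{j-1}\},\qquad j=1,\dots,r,\tag{10}$$
equals $f_r(v)$.

Proof: Let $\tau(v)=\min\{2v,2-2v\}$ and $\kappa_r(v)=v-f_r(v)$. Then $\kappa_0=0$ and
$$4\kappa_r(v)=\tau(v)+\kappa_{r-1}(\tau(v)).$$
Indeed, both sides equal $4v(1-v)$ at the nodes and are affine between them. The function $z+\kappa_{r-1}(z)$ interpolates $2z-z^2$, so it increases on $[0,1]$. By induction, the maximum of $\sum_j4^{-j}z_j$ is
$$\max_{0\le z_1\le\tau(v)}\tfrac14\big(z_1+\kappa_{r-1}(z_1)\big)=\kappa_r(v).$$
q.e.d.

Fix $m\ge1$, and put $r=2m+3$, $\delta=2^{-r}$ and $f=f_r$. For $b\in[0,1]^m$ and numbers $c_{ij}$ satisfying
$$\max\{0,\,b_i+b_j-1\}\le c_{ij}\le1,\qquad i<j,\tag{11}$$
define
$$v(b)=\sum_i4^{-i}b_i,\qquad q(b,c)=\sum_i4^{-2i}b_i+2\sum_{i<j}4^{-i-j}c_{ij}.$$
This linearization of $v(b)^2$ follows the idea of Matsui (1996). We need to compare it with $f$.

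**Lemma 5.2.** We have $q(b,c)\ge f(v(b))$. Equality implies $b\in\{0,1\}^m$, and it holds for every such $b$ with $c_{ij}=b_ib_j$.

Proof: Write $v=v(b)$ and $\Delta=\sum_i4^{-i}b_i(1-b_i)$. By (11),
$$b_ib_j-c_{ij}\le\min\{b_ib_j,\ (1-b_i)(1-b_j)\}\le b_i(1-b_i).$$
The last inequality follows by averaging the two terms with weights $1-b_i$ and $b_i$. Hence
$$q(b,c)-v^2\ge\sum_i4^{-i}\Big(4^{-i}-2\sum_{j>i}4^{-j}\Big)b_i(1-b_i)\ge\tfrac13\,4^{-m}\Delta.$$
Rounding $b$ to a nearest binary vector shows that $v$ is within $2\Delta$ of a node. If $v_-\le v\le v_+$ are consecutive nodes, then
$$f(v)-v^2=(v-v_-)(v_+-v)\le2\delta\Delta=\tfrac14\,4^{-m}\Delta.$$
Thus $q(b,c)-f(v)\ge4^{-m}\Delta/12$, which gives the first two assertions. If $b$ is binary and $c_{ij}=b_ib_j$, then $v$ is a node and $q(b,c)=v^2=f(v)$. q.e.d.

### 5.2. The complexity of the two questions.

**Proposition 5.1.** Let $S\subset[0,1]^m$ be given by rational linear inequalities. Let $\ell$ be a rational linear function with $\ell(b)\le v(b)-\delta$ on $S$. One can construct in polynomial time a linear problem with three criteria such that, for $s\in[0,1]$ and $y(s)=(s,s,-3)$, the following conditions are equivalent:

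a) $y(s)\notin SD(X)$;

b) $y(s)\notin SD(X+\Theta)$;

c) $\ell(b)<s<v(b)+\delta$ for some $b\in S\cap\{0,1\}^m$.

Proof: Put $X=\operatorname{conv}(X_0\cup X_1)$, where
$$X_0=\Big\{\Big(z_0,\ z_0,\ -2z_0-\sum_{j=1}^r4^{-j}z_j\Big):0\le z_0\le1,\ (10)\text{ holds}\Big\},$$
$$X_1=\{(\ell(b),\ v(b),\ q(b,c)-3v(b)):b\in S,\ (11)\text{ holds}\}.$$
Each $X_i$ is the image, under a linear map $F_i$, of a system $D_iu^i\le d^i$ which includes upper and lower bounds on all variables. As in Balas (1998), $X$ is the image under $F_0u^0+F_1u^1$ of the polytope
$$D_0u^0\le(1-\lambda)d^0,\qquad D_1u^1\le\lambda d^1,\qquad0\le\lambda\le1.$$
This description has polynomial size, and it remains valid if $S$ is empty.

The function $g(v)=f(v)-3v$ is convex and strictly decreasing, and its slope changes at every interior node. By Lemmas 5.1 and 5.2, $X$ contains the points $\pi(v):=(v,v,g(v))$ for $v\in[0,1]$, and every $x\in X$ satisfies
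$$x_1\le x_2,\qquad0\le x_2\le1,\qquad x_3\ge g(x_2)\ge-3.\tag{12}$$
Call $x\in X$ *tight* if $x_3=g(x_2)$. Fix $s$ and write $y=y(s)$.

*Step 1.* For $x\in X$ define $\hat x$ as follows. If $x_2\le s$, let $\hat x=\pi(s)$. If $x_1<s<x_2$, let $\hat x$ be the point with first coordinate $s$ on the segment joining $x$ and $\pi(x_2)$. Otherwise let $\hat x=x$. By (12), condition (4) holds. Hence $X_y\ne\emptyset$, and a) is equivalent to b) by Lemma 2.1.

*Step 2.* We show that $y$ has a witness iff
$$\text{there is a tight }x\in X\text{ with }x_1<s\le x_2.\tag{13}$$
Given such an $x$, the point $(s,x_2,x_3)$ lies on the segment joining $x$ and $\pi(x_2)$. It is minimal in $X_y$ by (12) and the strict monotonicity of $g$. Since $x$ dominates it, it is a witness.

Conversely, let $w$ be a witness dominated by $x\in X$. Then $x\notin X_y$, so $x_1<s$ by (12). From $y\le\hat x\le x\vee y\le w$ we get $\hat x=x\vee y=w$, and thus $\hat x_3=x_3$.

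If $x_2\le s$, then $g(s)=x_3\ge g(x_2)\ge g(s)$, so $x_2=s$ and $x$ is tight. If $x_2>s$, then $\hat x_3$ is a convex combination of $x_3$ and $g(x_2)$ with positive weights, so $x$ is again tight.

*Step 3.* We show that (13) is equivalent to c). Let $x$ satisfy (13), and write $x=\lambda x^1+(1-\lambda)x^0$ with $x^i\in X_i$. Since $x_1<x_2$, we have $\lambda>0$. Tightness forces equality throughout in
$$x_3\ge\lambda g(x^1_2)+(1-\lambda)g(x^0_2)\ge g(x_2).$$
So $x^1$ is tight, and by Lemma 5.2 it comes from a binary $b\in S$. If $\lambda<1$, then $g$ is affine between the node $v(b)$ and $x^0_2$. This gives
$$\ell(b)\le v(b)-\delta\le x^0_1=x^0_2\le v(b)+\delta.$$
Whether or not $\lambda=1$, it follows that $\ell(b)\le x_1<s\le x_2<v(b)+\delta$.

Now let $b$ satisfy c). The point $x^1=(\ell(b),v(b),g(v(b)))$ belongs to $X_1$. If $s\le v(b)$, it satisfies (13). Otherwise take the point with second coordinate $s$ on the segment joining $x^1$ and $\pi(v(b)+\delta)$. It is tight, because $g$ is affine between consecutive nodes, and its first coordinate is less than $s$. q.e.d.

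**Theorem 5.1.** For linear problems with two criteria, (Q1) and (Q2) are solvable in polynomial time. For every fixed number $n\ge3$ of criteria, (Q1) is coNP-complete and (Q2) is $\Sigma_2^p$-complete. The same statements hold with $SD(X+\Theta)$ in place of $SD(X)$.

Proof: *Two criteria.* For a closed convex plane set, the strictly dominating points are those lying below a minimal point (Skulimowski (1987), Thm. 4.1). Thus $SD(X)=SD(X+\Theta)=P(X)-\Theta$. The set $P(X)$ is a decreasing polygonal arc, possibly a single point, joining the two lexicographic minima $p^1$ and $p^2$. Hence
$$P(X)-\Theta=\big((p^1\vee p^2)-\Theta\big)\setminus\big(X+(\Theta\setminus\{0\})\big).$$
Membership is decided by linear programming. The subtracted set is convex, so for (Q2) it suffices to intersect the segment with $(p^1\vee p^2)-\Theta$ and to test the two ends.

*Upper bounds.* Let $U_y=\{u\in U:Fu\ge y\}$ and $u\in U_y$. The point $Fu$ is dominated in $X$ iff some feasible direction $d$ of $U$ at $u$ satisfies $Fd\le0$ and $Fd\ne0$. The same holds for $X_y$ and $U_y$. So whether $Fu$ is a witness depends only on the set of constraints of $U_y$ active at $u$, and it is decided from this set by two linear programs. Further linear programs decide whether a given set is exactly the active set at some point, and whether $U_y$ is empty. Hence (Q1) belongs to coNP.

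For a segment $y(s)$, $0\le s\le1$, consider the polytope
$$V=\{(u,s):u\in U,\ 0\le s\le1,\ Fu\ge y(s)\}.$$
The active set is constant on the relative interior of each face of $V$. Therefore the sets $\{s:X_{y(s)}\ne\emptyset\}$ and $\{s:y(s)\in N\}$ are unions of projections of such relative interiors. Each projection is a point or an open interval, and its ends are $s$-coordinates of vertices of $V$. If the segment meets $SD(X)$, it does so at one of these coordinates or at the midpoint of two consecutive ones. Such a number has polynomial size, so (Q2) belongs to $\Sigma_2^p$.

For $SD(X+\Theta)$, compute by linear programming a number $R\geq0$ such that $x\vee y\in Z:=X+[0,R]^n$ for all $x\in X$ and all $y$ on the segment. Then $Z$ has property (4) at these points, and $Z+\Theta=X+\Theta$. By Lemma 2.1 the preceding argument may be applied to $Z$.

*Lower bounds.* By appending zero criteria it suffices to consider $n=3$. Let $\psi(\alpha,\beta)$ be a formula in conjunctive normal form with $\alpha\in\{0,1\}^k$. Adding a variable, we may assume that $\alpha_1$ does not occur in $\psi$. Put
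$$\nu(\alpha)=\sum_{i=1}^k4^{-i}\alpha_i.$$
On binary vectors $\nu$ increases in the lexicographic order, with steps of at least $4^{-k}$.

Let $b=(\alpha,\alpha',\beta)\in[0,1]^m$, where $\alpha'$ has $k$ coordinates, and put $\ell(b)=\nu(\alpha')$. For each clause of $\psi$, require that the sum of its literals be at least 1, a negated variable $z$ being read as $1-z$. Define $S$ by these inequalities and by
$$\sum_{i=1}^k2^{k-i}(\alpha_i-\alpha'_i)=1,\qquad\ell(b)\le v(b)-\delta.$$
For binary $b$ the equation says that $\alpha'$ is the lexicographic predecessor of $\alpha$, and the last inequality then holds automatically. Moreover,
$$\nu(\alpha)<v(b)+\delta<\nu(\alpha)+4^{-k}.$$
So for binary $b\in S$, the interval $(\ell(b),v(b)+\delta)$ contains $(\nu(\alpha'),\nu(\alpha)]$, and $\nu(\alpha)$ is the only point of $\nu(\{0,1\}^k)$ in it.

Apply Prop. 5.1 and consider the segment
$$\{y(s):\nu(1,0,\dots,0)\le s\le\nu(1,\dots,1)\}.$$
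If $\psi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$, we may take $\alpha_1=1$. None of the intervals contains $\nu(\alpha)$, so $y(\nu(\alpha))$ is a strictly dominating point of the segment. If $\psi(\alpha,\cdot)$ is satisfiable for every $\alpha$, the intervals cover the whole range of $s$, and the segment contains no such point. Thus (Q2) is $\Sigma_2^p$-hard, for $X$ as well as for $X+\Theta$.

For $k=1$ the segment is the single point $y(1/4)$, which is strictly dominating iff $\psi$ is unsatisfiable. Thus (Q1) is coNP-hard. q.e.d.

**Remark 5.1.** Feasibility of mixed-integer linear systems belongs to NP. Unless NP = coNP, one therefore cannot construct in polynomial time a mixed-integer linear description of $SD(X)$ for linear problems with three criteria, even with auxiliary variables.

## 6. Final remarks.

Strict dominance was introduced as a sufficient condition for the efficiency of least-distance solutions. It can be more complicated than that property itself. For any norm and any closed $X$, the pairs $(y,x)$ in which $x$ is a dominated nearest point to $y$ form a $\sigma$-compact set. Hence the reference points all of whose nearest points are nondominated form a $G_\delta$ set in every dimension, whereas $SD(X)$ need not be Borel.

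Our lower bounds concern exact descriptions. By Lemma 3.2, each point of $N$ is the upper vertex of an open box contained in $N$. The Lebesgue density theorem then shows that $N$ differs from its interior by a null set. Similarly, the reduction in Sec. 5 uses exponentially small differences between values of the criteria. Useful approximate tests are therefore not excluded.

We have not determined the exact Borel classes which occur in Thm. 3.1. The critical dimensions for ordering cones not spanned by a basis also remain open. In particular, the proof of Lemma 3.2 uses the finiteness of the number of faces of $\Theta$, and it does not apply to a circular cone in $\mathbb R^3$.

## References

[1] K. J. Arrow, E. W. Barankin, D. Blackwell (1953). Admissible points of convex sets. In: Contributions to the Theory of Games, Vol. II, Princeton University Press, pp. 87–91.

[2] E. Balas (1998). Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math., 89, 3–44.

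[3] B. Beach, R. Hildebrand, J. Huchette (2022). Compact mixed-integer programming formulations in quadratic optimization. J. Global Optim., 84, 869–912; arXiv:2011.08823.

[4] G. Choquet, H. Corson, V. Klee (1966). Exposed points of convex sets. Pacific J. Math., 17, 33–43.

[5] P. Holický, T. Keleti (2005). Borel classes of sets of extreme and exposed points in $\mathbb R^n$. Proc. Amer. Math. Soc., 133, 1851–1859.

[6] P. Holický, M. Laczkovich (2004). Descriptive properties of the set of exposed points of compact convex sets in $\mathbb R^3$. Proc. Amer. Math. Soc., 132, 3345–3347.

[7] J. Jahn (1984). Scalarization in vector optimization. Math. Programming, 29, 203–218.

[8] A. S. Kechris (1995). Classical Descriptive Set Theory. Springer, New York.

[9] K. Kellner (2015). Containment problems for projections of polyhedra and spectrahedra. arXiv:1509.02735.

[10] T. Matsui (1996). NP-hardness of linear multiplicative programming and related problems. J. Global Optim., 9, 113–119.

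[11] S. Rolewicz (1975). On a norm scalarization in infinite dimensional Banach spaces. Control and Cybernetics, 4, 85–89.

[12] A. Schrijver (1986). Theory of Linear and Integer Programming. Wiley, Chichester.

[13] A. M. J. Skulimowski (1987). Theoretical foundations for decision support systems based on reference points. Cahier du LAMSADE No. 83, Université de Paris-Dauphine.

[14] A. M. J. Skulimowski (1989). Classification and properties of dominating points in vector optimization. Methods of Operations Research, 58, 99–112.

[15] L. J. Stockmeyer (1976). The polynomial-time hierarchy. Theoret. Comput. Sci., 3, 1–22.

[16] N. Sugishita, M. Carvalho (2025). Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

[17] C. Wrathall (1976). Complete sets and the polynomial-time hierarchy. Theoret. Comput. Sci., 3, 23–33.

[18] D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. Neural Networks, 94, 103–114.

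[19] P. L. Yu (1973). A class of solutions for group decision problems. Management Sci., 19, 936–946.
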